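\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cN}{{\cal N}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Consistency of Conditional-Risk Boosting without Early Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
CB-AdaBoost minimizes an exponential risk in which each label carries a confidence estimated from $k$ nearest neighbors. Its known consistency guarantee, like that of AdaBoost, requires stopping after $n^{1-a}$ rounds on $n$ observations. It also requires $k\to\infty$. This article removes both requirements for every dense base class of finite VC dimension. (1) Any $k=o(n)$ is enough, even a fixed one, which answers a question of Xiao, Luo, Zhong and Dang. (2) If the weak hypotheses are trained on resamples, the algorithm's own rule of quitting at the first hypothesis that is no better than random guessing can replace the stopping time. For example, CB-AdaBoost with fixed $k$ and no limit on the number of rounds is strongly consistent for resamples of size $\sqrt n$, and for resamples of size $n^{1-a}$ if the base classifiers are trees of bounded size. A small change in the sampling distribution allows resamples of the usual size $n$. In particular, ordinary AdaBoost with bootstrap resampling and this quitting rule is strongly consistent with no stopping time to choose.
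\end{abstract}

\section{Introduction}
AdaBoost \cite{FS97} builds a classifier by adding weak hypotheses one at a time, and on noisy data it may go on until it fits the noise. To counter this, Xiao, Luo, Zhong and Dang \cite{Xiao} proposed CB-AdaBoost, which averages the exponential losses of a label and of its opposite according to a nearest-neighbor confidence. Their main theoretical result \cite[Proposition 4]{Xiao} is strong consistency for a dense base class of finite VC dimension, provided that the number of neighbors $k_n$ and the number of rounds $t_n$ satisfy
$$k_n\to\infty,\qquad k_n/n\to0,\qquad t_n=n^{1-a},\quad a\in(0,1).$$
Their experiments suggest that more is true. Five neighbors work well, and the authors ask whether consistency can be proved without the conditions on $k_n$. They also report that the algorithm avoids overfitting by ending early of its own accord. The goal of this paper is to turn both observations into theorems.

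\subsection{Related Work}
General consistency results for boosting fall into two groups. The first modifies the optimization. Lugosi and Vayatis \cite{LV} and Blanchard et al.\ \cite{BLV} constrain or penalize the coefficients, while Zhang and Yu \cite{ZY} restrict the step sizes and stop early.

The second group keeps the steps and imposes a stopping time. Bickel et al.\ \cite{BRZ} study stopping by cross-validation. Bartlett and Traskin \cite{BT} prove that AdaBoost is consistent after $n^{1-a}$ rounds; see also \cite[Chapter 12]{SF}. Telgarsky \cite{Tel} obtains the same for the logistic loss, and the proof in \cite{Xiao} builds on \cite{BT}. Some safeguard is needed, since AdaBoost with an exhaustive weak learner can be inconsistent when run forever \cite{Jiang}. The recent tight generalization bound of H{\o}gsgaard \cite{Hog} allows arbitrarily many rounds, but it assumes that the weak learner always has a fixed advantage.

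Boosting by resampling, with an exit when the weighted error is too large, goes back to \cite{FS96}. The exit has often been treated as an obstacle; Breiman \cite{Breiman}, for instance, resets the weights and continues. We know of no earlier proof that it yields consistency.

As for the confidences, \cite{Xiao} uses the consistency of nearest-neighbor regression \cite{Stone,DGKL}, as does the analysis of nearest-neighbor label aggregation by Cheng and Duchi \cite{CD}. For noisy labels this route is closed when $k$ is fixed.

\subsection{An overview of the proposed approach}
When the steps are short, the sampling distribution hardly moves, and consecutive weak hypotheses resemble independent draws from one distribution. We show that such draws cannot keep producing positive coefficients. Within $2V+4$ rounds, where $V$ is the VC dimension, one of them fails with probability at least of order $1/n$. Hence only $O(n\ln n)$ rounds can be spent in this state. The other rounds pay for their coefficients by lowering the empirical risk, and the ensemble stays small enough to generalize.

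The paper makes the following contributions.
\begin{itemize}
\item A lower bound on the probability of quitting, valid for every data set and every base learner with values in a VC class.
\item Strong consistency of resampled CB-AdaBoost, and of resampled AdaBoost, without a prescribed stopping time.
\item Removal of the condition $k_n\to\infty$, for exhaustive as well as resampled weak learners.
\end{itemize}

\subsection{Outline of the paper}
Section \ref{sec:review} recalls the algorithm. Section \ref{sec:quit} analyzes its quitting rule. Section \ref{sec:cons} states the main result, and Section \ref{sec:concl} lists its limitations. The Appendix proves the main result.

\section{Review of CB-AdaBoost Algorithm}\label{sec:review}
Let $(x_i,y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\{-1,1\}$. The base class $\cH$ consists of $\{-1,1\}$-valued functions, is closed under negation, and has VC dimension $V<\infty$. The usual measurability conventions apply. We write $\cF_B$ for the finite combinations $\sum\beta_jh_j$ with $h_j\in\cH$ and $\sum|\beta_j|\le B$.

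Let $\cN_i$ be the indices of the $k=k_n$ nearest neighbors of $x_i$. Ties are broken by randomization as in \cite{DGKL}: each point receives an independent uniform $u_j\in[0,1]$, and indices are ordered lexicographically by $(\|x_j-x_i\|,|u_j-u_i|)$. One may either count each point as its own neighbor or not. The confidence $\hat\gamma_i$ is the fraction of $j\in\cN_i$ with $y_j=y_i$. It is convenient to use instead the fraction $\hat\eta_i$ with $y_j=1$. The objective of \cite{Xiao} is then
$$\hat R(f)=\sum_{i=1}^n(w_i^++w_i^-),\qquad w_i^+=\frac{\hat\eta_i}{n}e^{-f(x_i)},\quad w_i^-=\frac{1-\hat\eta_i}{n}e^{f(x_i)}.$$
For the current $f$, put $w_i=w_i^++w_i^-$, $s_i=w_i^+-w_i^-$ and
$$W=\sum_iw_i=\hat R(f),\qquad S=\sum_i|s_i|,\qquad E(h)=\sum_is_ih(x_i).$$

We consider three ways of obtaining a weak hypothesis.
\begin{itemize}
\item \emph{Exhaustive search} maximizes $E(h)$ over $\cH$. This is the idealization used in the consistency proof of \cite{Xiao}.
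\item \emph{Relabeled resampling}, used in the algorithm of \cite{Xiao}, draws from the distribution $D$ that gives mass $|s_i|/S$ to $(x_i,\sign s_i)$. Here we set $Z=S$.
\item \emph{Paired resampling} draws from the distribution $D$ that gives mass $w_i^\pm/W$ to $(x_i,\pm1)$. Here we set $Z=W$.
\end{itemize}
Under resampling, the base learner receives $N=N_n$ independent draws from $D$ and returns a member of $\cH$ with the fewest errors on them. Its tie-breaking rule is arbitrary and may use fresh randomness, but is the same in all rounds. In both schemes the error of $h$ under $D$ is $\frac12(1-E(h)/Z)$, and $Z\le W$.

\medskip
\noindent{\bf Algorithm 1.} CB-AdaBoost
\begin{tabbing}
\texttt{Input}: the data, the confidences, and $M\in\mathbb N\cup\{\infty\}$.\\
\texttt{Initialize}: $f_0=0$.\\
\texttt{For} \= $m=1$ \texttt{To} $M$\\
\> \texttt{1} Compute the weights at $f_{m-1}$ and obtain a weak hypothesis $h_m$.\\
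\> \texttt{2} Let $\tau_m=E(h_m)/W$. \texttt{If} $\tau_m\le0$, reject $h_m$ and \texttt{quit}.\\
\> \texttt{3} Let $\beta_m=\artanh\tau_m$ and $f_m=f_{m-1}+\beta_mh_m$.\\
\texttt{End For}
\end{tabbing}

Step 2 quits when the hypothesis is no better than random guessing, as prescribed in the derivation in \cite[Section III]{Xiao}. (The pseudo-code there tests $\beta_m<0$; we need the version that also quits at $\beta_m=0$.) A round with $S=0$ counts as rejected. If $\tau_m=1$, then $h_m$ fits the data perfectly, and we end the run with $f_m=(\ln n)h_m$, so that $\hat R(f_m)=1/n$. Rounds with $0<\tau_m<1$ are called \emph{accepted}. After the run ends, $f_t$ keeps its last value.

If $k=1$ and each point is its own neighbor, the two resampling schemes coincide, and Algorithm 1 is ordinary AdaBoost.

An accepted round multiplies $\hat R$ by $\sqrt{1-\tau_m^2}$, and $\beta_m=-\frac12\ln(1-\tau_m^2)+\ln(1+\tau_m)$. Put $\Gamma_t=\ln(1/\hat R(f_t))$ and $\ell_t=\sum_{m\le t}\beta_m$. Since $\hat R(f_0)=1$, whenever rounds $1,\dots,t$ are accepted we have
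\begin{equation}\label{basic}
\sum_{m\le t}\tau_m^2\le2\Gamma_t,\qquad \ell_t\le\Gamma_t+\sum_{m\le t}\tau_m\le\Gamma_t+\sqrt{2t\Gamma_t}.
\end{equation}

\section{Analysis of the Quitting Rule}\label{sec:quit}
In this section the data are fixed, $M=\infty$, and hypotheses are identified with their vectors of values in $\mathbb R^n$. All constants depend only on $V$, and $n$ is assumed large in terms of $V$. We do not use the fact that the base learner minimizes the error.

\subsection{Independent hypotheses}
Define the distance $d(g,h)=\sum_{i:g(x_i)\ne h(x_i)}w_i/W$. By Haussler's packing theorem \cite{Haussler}, there is $K=K(V)$ such that, for any weights and any $0<r\le1$,
\begin{equation}\label{pack}
\cH\mbox{ splits into at most }Kr^{-V}\mbox{ cells of $d$-diameter at most }r.
\end{equation}

A step along $g$ multiplies $w_i^\pm$ by $\cosh\beta\,(1\mp\tau g(x_i))$. The factor $\cosh\beta$ does not affect $D$, $d$ or later values of $\tau$, so we drop it in this subsection and the next. Start from the current weights, take steps along $g_1,g_2,\dots$, and mark the quantities after $j$ steps by a subscript $j$. Then $\tau_j=E_{j-1}(g_j)/W_{j-1}$, $W_j=W_{j-1}(1-\tau_j^2)$, and
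\begin{equation}\label{rec}
E_j(h)=E_{j-1}(h)-E_{j-1}(g_j)\bigl(1-2d_{j-1}(g_j,h)\bigr).
\end{equation}

Fix $J=2V+3$. Suppose that $|E(h)|\le\vartheta W$ on a set containing all the $g_j$. By (\ref{rec}), $|E_j(h)|\le2^j\vartheta W$ on that set. If $\vartheta$ is below a small constant $\vartheta_0$, induction gives $W_j\ge W/2$ and $|\tau_j|\le2^j\vartheta<1$ for $j\le J+1$. Hence, for a constant $C_0$ and after decreasing $\vartheta_0$,
\begin{equation}\label{stable}
|w_{i,j}^\pm-w_i^\pm|\le C_0\vartheta w_i^\pm,\qquad d_j\le2d\qquad(j\le J+1).
\end{equation}

\noindent{\bf Proposition 1}. {\em Let $\cC\subset\cH$ have $d$-diameter at most $1/8$, and let $|E(h)|\le\vartheta_0W$ on $\cC$. Suppose that the next $J+1$ hypotheses are drawn independently from a distribution $\pi$ on $\cC$. Then one of them is rejected with probability at least $1/(64(J+1)n)$.}

\medskip
\noindent{\bf Proof}. Put $\kappa=1/(16n)$ and $r=n^{-1/(2V)}$. Assume that the probability of a rejection is below $\kappa/(4(J+1))$.

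Draw $\mathbf g=(g_1,\dots,g_J)$ from $\pi^J$. Let $A(\mathbf g)$ be the set of $h\in\cC$ such that each of the $J+1$ sequences obtained by inserting $h$ into $\mathbf g$ is accepted throughout. By assumption, $\E\,\pi(\cC\setminus A(\mathbf g))\le\kappa/4$. So with probability at least $3/4$,
\begin{equation}\label{most}
\pi(\cC\setminus A(\mathbf g))\le\kappa.
\end{equation}
The probability that some $g_j$ lies in a cell of (\ref{pack}) with $\pi$-mass at most $\kappa$ is at most $JK\sqrt n\,\kappa\le1/4$. Under (\ref{most}), every heavier cell meets $A(\mathbf g)$. Thus, with probability at least $1/2$, (\ref{most}) holds and each $g_j$ is within distance $r$ of a member of $A(\mathbf g)$. Call such a sequence \emph{regular}.

First, we show that the steps of a regular sequence shrink quickly. The sequence is accepted because $A(\mathbf g)$ is nonempty, so $e_j:=E_{j-1}(g_j)>0$. Take $h\in A(\mathbf g)$ and let $\rho=1-2d_{j-1}(g_j,h)$, which lies in $[1/2,1]$ by (\ref{stable}). Inserting $h$ just after $g_j$, and just before it, gives respectively
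$$E_{j-1}(h)>\rho e_j,\qquad e_j>\rho E_{j-1}(h).$$
It follows that, for $1\le j\le J$,
\begin{equation}\label{two}
e_j/2<E_{j-1}(h)<2e_j,\qquad E_j(h)\le(1-\rho^2)E_{j-1}(h)\le16\,d(g_j,h)\,e_j.
\end{equation}
For $j<J$, choose $h\in A(\mathbf g)$ within distance $r$ of $g_j$. Then $e_{j+1}<2E_j(h)\le32re_j$.

Second, we separate $g_1$ from most of $\cC$ by a linear functional. By (\ref{two}), every $h\in A(\mathbf g)$ satisfies
$$0<E_{J-1}(h)<2e_J\le2(32r)^{J-2}e_2.$$
On the other hand $E_1(g_1)=0$, so (\ref{rec}) gives
$$E_{J-1}(g_1)=-\sum_{j=2}^{J-1}e_j\bigl(1-2d_{j-1}(g_j,g_1)\bigr)\le-e_2/2.$$
The linear functional $\phi=E_{J-1}/E_{J-1}(g_1)$ on $\mathbb R^n$ therefore has $\phi(g_1)=1$, while $|\phi|\le4(32r)^{2V+1}<1/n$ on $A(\mathbf g)$.

Third, we count dimensions. Let ${\cal T}$ be the set of first entries of regular sequences, so that $\pi({\cal T})\ge1/2$. For each $g\in{\cal T}$, fix a linear functional $\phi_g$ with
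$$\phi_g(g)=1,\qquad\pi\{h:|\phi_g(h)|\ge1/n\}\le\kappa.$$
Draw $g^1,\dots,g^{4n}$ independently from $\pi(\cdot\,|{\cal T})$. The expected number of ordered pairs $i\ne j$ with $|\phi_{g^i}(g^j)|\ge1/n$ is at most $(4n)^2\cdot2\kappa=2n$. Take an outcome with at most $2n$ such pairs and delete one index from each pair. At least $n+1$ indices remain. On $n+1$ of them, the matrix $(\phi_{g^i}(g^j))$ is strictly diagonally dominant and so has rank $n+1$. This is impossible, because the vectors $g^j$ lie in $\mathbb R^n$. \hfill$\square$

\medskip
The order $1/n$ cannot be improved. Take AdaBoost with equal weights on distinct points, half of them positive. Let $\pi$ be uniform on the hypotheses that equal $1$ at one positive point and $-1$ elsewhere. By (\ref{rec}), all unused hypotheses keep a common positive value of $E$, so a rejection requires a repeated draw.

\subsection{Resampled hypotheses}
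Set
\begin{equation}\label{theta}
\theta=\frac1{N\ln n}\ \mbox{ (relabeled)},\qquad\theta=\frac1{\sqrt N\ln n}\ \mbox{ (paired)}.
\end{equation}
Let $\sigma_m\le1$ be the value of $Z/W$ at the start of round $m$. The round is \emph{long} if $\tau_m>\theta\sigma_m$, that is, if $E(h_m)>\theta Z$. It is \emph{stalled} if, given the past, it is long with probability at most $1/2$. Whether a round is stalled is determined before its resample is drawn.

\medskip
\noindent{\bf Proposition 2}. {\em There is a constant $c>0$ such that, if round $m$ is stalled, the run ends in one of the rounds $m,\dots,m+J$ with conditional probability at least $c/n$.}

\medskip
\noindent{\bf Proof}. We may assume that round $m$ is rejected with probability less than $1/4$. Then $h_m$ lies in ${\cal G}=\{h:0<E(h)\le\theta Z\}$ with probability at least $1/4$. Along sequences from ${\cal G}$, (\ref{stable}) holds with $\vartheta=\theta Z/W$. Let $D'$ denote the sampling distribution after any accepted sequence of at most $J$ members of ${\cal G}$.

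We claim that there is a measure $Q\le D^N$ on resamples, of mass at least $7/8$, such that for every such $D'$ and every event $B$,
\begin{equation}\label{minor}
(D')^N(B)\ge\tfrac12Q(B)-n^{-3}.
\end{equation}

For relabeled resampling, (\ref{stable}) gives $|s_i'-s_i|\le C_0\vartheta w_i$. These bounds sum to $C_0\theta S$, so $S'\le(1+C_0\theta)S$. Let $\nu$ give mass
$$\frac{(|s_i|-C_0\vartheta w_i)_+}{(1+C_0\theta)S}$$
to $(x_i,\sign s_i)$. Then $\nu\le D$, $\nu\le D'$, and $\nu$ has mass at least $1-2C_0\theta$. So $Q=\nu^N$ has mass at least $1-2C_0/\ln n$ and satisfies (\ref{minor}).

For paired resampling take $Q=D^N$. By (\ref{stable}), $D'$ and $D$ have the same support, and $\xi=\ln(D'/D)$ satisfies $|\xi|\le3C_0\theta\le1$. From $\E_De^\xi=1$ and $e^\xi\le1+\xi+\xi^2$ we get $\E_D\xi\ge-9C_0^2\theta^2$. Since $N\theta^2=1/\ln^2n$, Hoeffding's inequality shows that the likelihood ratio $(D')^N/D^N$ is below $1/2$ with $D^N$-probability at most $\exp(-c'\ln^2n)\le n^{-3}$. This proves the claim.

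Let $\mu$ be the image of $Q$ under the base learner. Then $\mu({\cal G})\ge1/4-1/8$. By (\ref{pack}), some $\cC\subset{\cal G}$ of diameter at most $1/8$ has $\mu(\cC)\ge2c_0$, where $c_0=1/(16K8^V)$. Put $\pi=\mu(\cdot\cap\cC)/\mu(\cC)$. Integrating over level sets extends (\ref{minor}) to $[0,1]$-valued functions. Hence, after any accepted sequence of at most $J$ members of $\cC$, the next hypothesis $h$ satisfies
\begin{equation}\label{minor2}
\E F(h)\ge c_0\int F\,d\pi-n^{-3}\qquad\mbox{for all }F:\cH\to[0,1].
\end{equation}

Fix an accepted sequence of $J+1-j$ members of $\cC$. Let $P_j$ be the probability that the true run ends in the next $j$ rounds, and let $P_j'$ be the same probability for independent draws from $\pi$. Apply (\ref{minor2}) with $F(h)$ the probability of ending within these rounds given that the next hypothesis is $h$. Induction on $j$ gives $P_j\ge c_0^jP_j'-jn^{-3}$. Take $j=J+1$ and use Proposition 1. \hfill$\square$

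\subsection{Size of the ensemble}
Let $U_t$ be the sum of $\tau_m$ over the long rounds $m\le t$.

\medskip
\noindent{\bf Proposition 3}. {\em With probability at least $1-2n^{-2}$, the run has at most $Cn\ln n$ stalled rounds, and for every $t$ such that rounds $1,\dots,t$ are accepted,}
\begin{align}
\sum_{m\le t,\ \mathrm{not\ stalled}}\sigma_m&\le4\sum_{m\le t,\ \mathrm{long}}\sigma_m+8\ln n,\label{mart}\\
\ell_t&\le\Gamma_t+C\sqrt{\Gamma_t\,n\ln n}+5U_t+8.\label{length}
\end{align}

\noindent{\bf Proof}. Cover the stalled rounds by disjoint blocks of $J+1$ rounds, each beginning at the first stalled round not yet covered. By Proposition 2, more than $v$ blocks are begun with probability at most $(1-c/n)^v$. For $v=\lceil2c^{-1}n\ln n\rceil$ this is at most $n^{-2}$.

If round $m$ is not stalled, then, given the past,
$$\E e^{-\sigma_mI(m\ \mathrm{long})}\le1-\tfrac12(1-e^{-\sigma_m})\le e^{-\sigma_m/4}.$$
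So the running product of $\exp\{\sigma_m(1/4-I(m\ \mathrm{long}))\}$ over these rounds is a nonnegative supermartingale. By the maximal inequality it stays below $n^2$ with probability at least $1-n^{-2}$, which gives (\ref{mart}).

By (\ref{basic}) and Cauchy--Schwarz, the stalled rounds contribute at most $C\sqrt{\Gamma_tn\ln n}$ to $\sum_{m\le t}\tau_m$. The long rounds contribute $U_t$. The remaining rounds have $\tau_m\le\theta\sigma_m$, so by (\ref{mart}) they contribute at most $4U_t+8\theta\ln n\le4U_t+8$. Now (\ref{length}) follows from (\ref{basic}). \hfill$\square$

\subsection{Relationship to previous work}
The last step of Proposition 1 combines the deletion method with the familiar fact that a perturbed identity matrix has high rank; see \cite{Alon}. In the Appendix, truncation and comparison with a reference function follow \cite{BRZ,BT}. The entropy of convex hulls was applied to boosting in \cite{KP,BLV}, and the geometric bound on neighborhoods is Stone's \cite{Stone}. The new part is the control of the ensemble by the quitting rule.

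The treatment of the confidences also differs from \cite{Xiao}. We never ask that an individual $\hat\eta_i$ be accurate. We only need its errors to average out against the functions that the algorithm can reach.

\section{Consistency of CB-AdaBoost}\label{sec:cons}
Let $\eta(x)=P(Y=1|X=x)$, $L(f)=P(\sign f(X)\ne Y)$ with $\sign0=1$, and $R(f)=\E e^{-Yf(X)}$. Their infima over measurable $f$ are $L^*$ and $R^*$. As in \cite{Xiao}, $\cH$ is \emph{dense} if $\lim_{B\to\infty}\inf_{f\in\cF_B}R(f)=R^*$. Define
$$\alpha=\begin{cases}1&\mbox{if $\cH$ consists of axis-parallel trees with a bounded number of leaves},\\ \frac12+\frac1{2V}&\mbox{otherwise}.\end{cases}$$

\noindent{\bf Proposition 4}. {\em Let $\cH$ be dense, $k_n/n\to0$ and $M_n\to\infty$, where $M_n=\infty$ is allowed. If resampling is used, let $N_n/\ln n\to\infty$. Suppose that one of the following holds, where $b<\alpha$ is fixed.
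\begin{itemize}
\item[(a)] Relabeled resampling is used with $N_n=O(n^b)$, and either
\begin{itemize}
\item[(a1)] $k_n$ is bounded, or
\item[(a2)] each confidence is clipped to $[1/n,1-1/n]$, or
\item[(a3)] $N_n\ln M_n=O(n^b)$.
\end{itemize}
\item[(b)] Paired resampling is used with $N_n=O(n^{2b})$, for example $N_n=n$.
\item[(c)] Any of the three weak learners is used, and $M_n=O(n)$.
\end{itemize}
Then, for all integers $m_n\to\infty$ with $m_n\le M_n$,
$$\sup_{t\in\mathbb N,\ m_n\le t\le M_n}L(f_t)\longrightarrow L^*\qquad\mbox{almost surely}.$$
If $L^*>0$, then in cases (a1) and (b) the run almost surely lasts only $O(n\ln n+\theta^{-2})$ rounds as $n\to\infty$, with $\theta$ as in (\ref{theta}).}

\medskip
Case (c) contains \cite[Proposition 4]{Xiao} and drops its condition $k_n\to\infty$. Cases (a1), (a2) and (b) put no upper bound on the number of rounds. Case (a3) covers unclipped confidences with any $k_n=o(n)$; for $N_n=\lceil\sqrt n\rceil$ it allows $\exp(n^{1/(3V)})$ rounds. Since the convergence is uniform in $t$, the run may also be interrupted at any data-dependent time after $m_n$.

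Taking $k=1$ and $N_n=n$ in (b) gives a statement about the original algorithm. \emph{For a dense VC class, AdaBoost with bootstrap resamples of size $n$, run until a weak hypothesis has weighted error at least $1/2$, is strongly consistent. If $L^*>0$, it ends by itself within $O(n\ln^2n)$ rounds.} When $L^*=0$ the run need not end, and consistency holds uniformly over its iterates after $m_n$.

\section{Conclusion}\label{sec:concl}
We have shown that CB-AdaBoost does not need a growing number of neighbors, and that under resampling its quitting rule can do the work of a stopping time. No smoothness, margin or noise condition is involved.

The result has some limitations.
\begin{itemize}
\item The first rejection must end the run. Implementations that redraw the resample or reset the weights are not covered.
\item For exhaustive search we retain a limit on the number of rounds.
\item The constants in Proposition 2 deteriorate quickly with $V$, and we give no rate for the excess risk.
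\end{itemize}
Two questions about relabeled resampling remain open.
\begin{itemize}
\item Can one take $N_n=n$? A weight $|s_i|$ near zero may change by a large factor in a short step, which is why (\ref{minor}) needs smaller resamples in this scheme.
\item Can the limit in (a3) be removed when $k_n$ is unbounded and the confidences are not clipped?
\end{itemize}

\section{Appendix}
\noindent{\bf Proof of Proposition 4}. We may assume $b\ge1/2$. Fix $b'\in(b,\alpha)$ and put $B_n=n^{b'}$. We shall prove that the following three statements hold almost surely.

\smallskip
\noindent\emph{Generalization.} There are $\varepsilon_n\to0$ such that
\begin{equation}\label{gen}
R^*+\tfrac12(L(f)-L^*)^2\le\hat R(f)+\varepsilon_n\qquad\mbox{for all }f\in\cF_{B_n}.
\end{equation}
\emph{Optimization.}
\begin{equation}\label{opt}
\limsup_n\ \sup_{m_n\le t\le M_n}\hat R(f_t)\le R^*.
\end{equation}
\emph{Rescaling.} There are $\varepsilon_n'\to0$ such that, for large $n$ and every $t\le M_n$, some $\lambda\in(0,1]$ satisfies
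\begin{equation}\label{resc}
\lambda f_t\in\cF_{B_n},\qquad\hat R(\lambda f_t)\le\hat R(f_t)+\varepsilon_n'.
\end{equation}
Since $L(\lambda f_t)=L(f_t)$, these statements imply consistency.

\subsection{Generalization}
\emph{Entropy.} For each $\epsilon>0$, the class $\cF_{B_n}$ has an $\epsilon$-net of size $e^{o(n)}$ in the empirical $L_1$ distance, uniformly over $x_1,\dots,x_n$. To see this we use \cite[Theorem 2.6.9]{VW}: if a class bounded by $1$ has $L_2$ covering numbers at most $C\epsilon^{-v}$, then its convex hull has $L_2$ entropy at most $C'\epsilon^{-2v/(v+2)}$, with $C'$ depending only on $C$ and $v$. By (\ref{pack}) we may take $v=2V$. The entropy of $\cF_{B_n}$ is then $O((B_n/\epsilon)^{2V/(V+1)})$, which is $o(n)$ for $b'<\frac12+\frac1{2V}$.

For trees with at most $l$ leaves we argue directly. Replace each coordinate by its rank among the distinct observed values, and let $v=\lceil\log_2n\rceil+1$. On the sample, a leaf is a disjoint union of at most $(2v)^p$ products of dyadic intervals. There are at most $(4n)^p$ such boxes, and each point lies in $v^p$ of them. Any $f\in\cF_{B_n}$ is thus a combination of box indicators with total absolute coefficient at most $l(2v)^pB_n$. Rounding each coefficient toward zero to a multiple of $\epsilon/v^p$ changes $f(x_i)$ by at most $\epsilon$. The result is $\epsilon/v^p$ times a sum of at most $l(2v^2)^pB_n/\epsilon$ signed indicators. So the entropy is $O(B_n(\ln n)^{2p+1}/\epsilon)$, which is $o(n)$ for $b'<1$.

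\emph{Neighborhoods.} Each index $j$ belongs to at most $c_pk$ of the sets $\cN_i$, where $c_p$ depends only on $p$. Indeed, among the $i$ with $x_i=x_j$, only $j$ itself and those with one of the $k$ nearest values $u_i$ on either side of $u_j$ can have $j\in\cN_i$. Cover the other points by a fixed number of cones with apex $x_j$ and angular diameter less than $\pi/3$. In one cone, let $x_i$ be a farthest point from $x_j$ with $j\in\cN_i$. All other such points of the cone are strictly closer to $x_i$ than $x_j$ is, so there are fewer than $k$ of them.

Next,
\begin{equation}\label{bias}
\Xi_n(\eta):=\frac1{nk}\sum_i\sum_{j\in\cN_i}|\eta(x_j)-\eta(x_i)|\longrightarrow0\quad\mbox{a.s.}
\end{equation}
Partition $\mathbb R^p$ into cubes of diameter $\delta$, and choose finitely many of positive probability with total probability above $1-\delta$. Since $k/n\to0$, each of them eventually contains more than $k$ sample points, and these points have all their neighbors within distance $\delta$. As $\delta$ is arbitrary, $\Xi_n(g)\to0$ for every bounded uniformly continuous $g$. Moreover,
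$$\Xi_n(\eta)\le\Xi_n(g)+\frac{1+c_p}{n}\sum_i|\eta(x_i)-g(x_i)|.$$
Such $g$ are dense in $L_1(P_X)$, so the strong law gives (\ref{bias}).

\emph{Uniform convergence.} Fix an integer $l$, and let $g$ range over the truncations to $[-l,l]$ of members of $\cF_{B_n}$. Put $\varphi=e^{-g}-e^g$ and $\bar\eta_i=k^{-1}\sum_{j\in\cN_i}\eta(x_j)$. Clipping changes $\hat R(g)$ by at most $e^l/n$, so we may ignore it here. We have
\begin{align*}
\hat R(g)={}&\frac1n\sum_i\bigl[\eta e^{-g}+(1-\eta)e^g\bigr](x_i)\\
&+\frac1n\sum_i(\bar\eta_i-\eta(x_i))\varphi(x_i)+\frac1n\sum_i(\hat\eta_i-\bar\eta_i)\varphi(x_i).
\end{align*}
The bracketed function and $\varphi$ are bounded Lipschitz transforms of the untruncated function, so they also have nets of size $e^{o(n)}$.

For a class with values in $[0,A]$, the probability of a uniform deviation above $\epsilon$ is at most $8e^{-n\epsilon^2/(128A^2)}$ times the expected empirical $L_1$ covering number at radius $\epsilon/8$ \cite[Theorem 29.1]{DGL}. By Borel--Cantelli, the first term minus $R(g)$ tends to zero uniformly. The second term is at most $e^l\Xi_n(\eta)$ in absolute value. The third equals
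$$\frac1n\sum_ja_j\bigl(I(y_j=1)-\eta(x_j)\bigr),\qquad a_j=\frac1k\sum_{i:j\in\cN_i}\varphi(x_i),\qquad|a_j|\le c_pe^l.$$
Given the $x_i$ and $u_i$, Hoeffding's inequality bounds the probability that its absolute value exceeds $\epsilon$ by $2\exp(-2n\epsilon^2/(c_pe^l)^2)$, whatever $k$ is. This term is also $1$-Lipschitz in $\varphi$ for the empirical $L_1$ distance. A union bound over a net and Borel--Cantelli show that it tends to zero uniformly.

Thus $\sup_g|\hat R(g)-R(g)|\to0$ almost surely for every $l$. In particular,
\begin{equation}\label{fixed}
\hat R(g)\to R(g)\quad\mbox{for every fixed $g$ in the span of }\cH.
\end{equation}
If $g$ is the truncation of $f$, then $L(g)=L(f)$ and $\hat R(g)\le\hat R(f)+e^{-l}$. The calibration inequality for the exponential loss \cite{BJM} gives $R(g)-R^*\ge\frac12(L(g)-L^*)^2$. Letting $n\to\infty$ and then $l\to\infty$ proves (\ref{gen}).

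\subsection{Optimization}
Fix $\epsilon\in(0,1)$ and $g\in\cF_A$ with $R(g)\le R^*+\epsilon$. Put $\Gamma=\ln(1/\epsilon)$ and let $n>1/\epsilon$. Suppose that rounds $1,\dots,m-1$ are accepted and $\hat R(f_{m-1})>\hat R(g)+\epsilon$. Then $\Gamma_{m-1}\le\Gamma$. Convexity of $\hat R$, symmetry of $\cH$ and (\ref{basic}) give
$$\epsilon<\sum_is_i\bigl(g(x_i)-f_{m-1}(x_i)\bigr)\le\bigl(A+\Gamma+\sqrt{2m\Gamma}\bigr)\max_hE(h).$$
As $W\le1$, we obtain $\max_hE(h)/W\ge2c_1/\sqrt m$ for a constant $c_1=c_1(A,\epsilon)>0$.

Choose $T$, independent of $n$, with $c_1^2\sum_{m\le T}1/m>2\Gamma$. Under resampling, the Vapnik--Chervonenkis inequality \cite[Chapter 12]{DGL} shows that every round $m\le T$ in which a resample is drawn satisfies
$$E(h_m)/Z\ge\max_hE(h)/Z-c_1/\sqrt T,$$
except with probability $O(N^Ve^{-c_2N})$, where $c_2>0$ does not depend on $n$. This is summable because $N_n/\ln n\to\infty$. Since $Z\le W$, almost surely for large $n$ each round $m\le T$ of the kind considered above has $\tau_m\ge c_1/\sqrt m$. For exhaustive search this is immediate.

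If $\hat R(f_m)>\hat R(g)+\epsilon$ for all $m\le T$, then all $T$ rounds are accepted and $\sum_{m\le T}\tau_m^2>2\Gamma\ge2\Gamma_T$, contrary to (\ref{basic}). Hence $\hat R(f_m)\le\hat R(g)+\epsilon$ for some $m\le T$. The same holds at all later times, since a round either does not increase $\hat R$ or sets it to $1/n$. Together with (\ref{fixed}), this proves (\ref{opt}).

\subsection{Rescaling}
The function $(\ln n)h_m$ satisfies (\ref{resc}) with $\lambda=1$. So we consider only $t$ for which rounds $1,\dots,t$ are accepted. Put $\Lambda_n=n^b\ln^3n$. It is enough to have
\begin{equation}\label{suff}
\ell_t\le\Lambda_n(1+\Gamma_t).
\end{equation}
Indeed, take $\lambda=\min(1,\ln n/\Gamma_t)$. Then $\lambda\ell_t\le\Lambda_n(1+\ln n)\le B_n$ for large $n$. If $\lambda<1$, Jensen's inequality gives $\hat R(\lambda f_t)\le\hat R(f_t)^\lambda=1/n$.

In case (c), (\ref{suff}) follows from (\ref{basic}). In the other cases $1/\theta=O(n^b\ln n)$, and by Borel--Cantelli the conclusions of Proposition 3 hold for all large $n$. It remains to bound $U_t$. Define
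$$W^\circ=\frac2n\sum_i\sqrt{\hat\eta_i(1-\hat\eta_i)},\qquad\Delta=W-W^\circ=\sum_i\Bigl(\sqrt{w_i^+}-\sqrt{w_i^-}\Bigr)^2\le S,$$
and let $\Delta_m\in[0,1]$ and $Z_m$ be the values of $\Delta$ and $Z$ at $f_m$. Every accepted round satisfies
\begin{equation}\label{drop}
\Delta_{m-1}-\Delta_m\ge\hat R(f_{m-1})\tau_m^2/2,
\end{equation}
and for a long round the right side is at least $\theta Z_{m-1}\tau_m/2$. Therefore, for any positive nondecreasing function $\chi$ on $(0,1]$, the long rounds $m\le t$ with $Z_{m-1}\ge\chi(\Delta_{m-1})$ contribute at most
\begin{equation}\label{int}
\frac2\theta\int_{\Delta_t}^{\Delta_0}\frac{dz}{\chi(z)}
\end{equation}
to $U_t$. Taking $\chi(z)=\max(z,\delta)$ with $0<\delta\le1$, we see that
\begin{equation}\label{delta}
\mbox{long rounds with $\Delta_{m-1}\ge\delta$ contribute at most }\frac2\theta\Bigl(1+\ln\frac1\delta\Bigr).
\end{equation}
For unclipped confidences, call an index \emph{mixed} if $0<\hat\eta_i<1$, and let $q_n$ be the fraction of mixed indices. Then $W^\circ\ge2q_n/k$.

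\emph{Case (b).} Here $Z=W$. With $\chi(z)=z+W^\circ$, (\ref{int}) gives $U_t\le2\Gamma_t/\theta$, and (\ref{length}) implies (\ref{suff}).

\emph{Case (a2).} Clipping gives $w_i^+w_i^-\ge n^{-4}$, so $\sqrt{w_i^+}+\sqrt{w_i^-}\ge2/n$ and $S\ge2\sqrt\Delta/n$. Take $\chi(z)=\max(z,2\sqrt z/n)$ and split the integral at $n^{-2}$. This gives $U_t\le2(1+2\ln n)/\theta$, and (\ref{suff}) follows.

\emph{Case (a3).} If $q_n=0$, then $S=W$ and the argument for (b) applies. Otherwise $W^\circ\ge2/n^2$. Let $\delta=(nM_n)^{-2}$. By (\ref{drop}), a round with $\Delta_{m-1}<\delta$ has $\tau_m\le1/M_n$, so all such rounds contribute at most $1$. By (\ref{delta}), $U_t=O(n^b\ln^2n)$, and (\ref{suff}) follows.

\emph{Case (a1) with $L^*>0$.} Let $k_n\le\bar k$ and $\psi(z)=2\sqrt{z(1-z)}$, so that $R^*=\E\psi(\eta(X))$. Since $\psi''\le-4$, the function $\psi(z)+2z^2$ is concave. Given the $x_j$ and $u_j$, Jensen's inequality yields
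$$\E\psi(\hat\eta_i)\le\psi(\bar\eta_i)-\frac2{k^2}\sum_{j\in\cN_i}\eta(x_j)(1-\eta(x_j)).$$
Changing one label changes $W^\circ=n^{-1}\sum_i\psi(\hat\eta_i)$ by at most $c_p\bar k/n$. McDiarmid's inequality, (\ref{bias}) and the uniform continuity of $\psi$ now give, almost surely,
$$\limsup_nW^\circ\le R^*-\frac2{\bar k}\E[\eta(X)(1-\eta(X))]<R^*.$$
So $W^\circ\le R^*-2\delta_0$ for a constant $\delta_0>0$ and all large $n$.

Suppose that $t$ is the first time with $\Delta_t<\delta_0$. By (\ref{delta}) and (\ref{length}), this $t$ satisfies (\ref{suff}). Applying (\ref{gen}) to $\lambda f_t$ gives
$$R^*\le\hat R(f_t)+1/n+\varepsilon_n\le R^*-\delta_0+1/n+\varepsilon_n,$$
which is false for large $n$. Hence $\Delta_t\ge\delta_0$ throughout the run, and (\ref{delta}) gives (\ref{suff}) for all $t$.

\emph{Case (a1) with $L^*=0$.} Now $R^*=0$. Since $W^\circ\le\hat R(g)$ for every $g$, denseness and (\ref{fixed}) give $W^\circ\to0$, and hence $q_n\to0$. For large $n$ some index is not mixed, so $\Delta_t>0$. Put $\Gamma_t'=\ln(1/\Delta_t)\ge\Gamma_t$. With $\chi(z)=z$, (\ref{int}) and (\ref{length}) give $\ell_t\le\Lambda_n(1+\Gamma_t')$.

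Take $\lambda=\min(1,\ln n/\Gamma_t')$, so that $\lambda f_t\in\cF_{B_n}$, and suppose $\lambda<1$. The indices that are not mixed contribute at most $\Delta_t$ to $\hat R(f_t)$. By Jensen's inequality they contribute at most $\Delta_t^\lambda=1/n$ to $\hat R(\lambda f_t)$. Since $z^\lambda\le z+1$ for $z\ge0$, the mixed indices contribute at most $\hat R(f_t)+q_n$. Thus (\ref{resc}) holds with $\varepsilon_n'=q_n+1/n$. This completes the proof of consistency.

\subsection{Length of the run}
Let $L^*>0$, in case (a1) or (b). By (\ref{gen}) and (\ref{resc}), $\hat R(f_t)\ge R^*/2>0$ for large $n$ and all $t$, so $\Gamma_t$ is bounded. Also $\sigma_m$ is bounded below by a positive constant: it equals $1$ in (b), and it is at least $\Delta_{m-1}\ge\delta_0$ in (a1). By (\ref{basic}), there are $O(\theta^{-2})$ long accepted rounds. By (\ref{mart}), there are $O(\theta^{-2}+\ln n)$ accepted rounds that are not stalled. Adding the $O(n\ln n)$ stalled rounds proves the last assertion. \hfill$\square$

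\begin{thebibliography}{99}
\bibitem{Alon} N. Alon, ``Perturbed identity matrices have high rank: Proof and applications,'' \emph{Combin. Probab. Comput.}, vol. 18, 2009.
\bibitem{BJM} P. L. Bartlett, M. I. Jordan and J. D. McAuliffe, ``Convexity, classification, and risk bounds,'' \emph{J. Amer. Statist. Assoc.}, vol. 101, 2006.
\bibitem{BT} P. L. Bartlett and M. Traskin, ``AdaBoost is consistent,'' \emph{J. Mach. Learn. Res.}, vol. 8, pp. 2347--2368, 2007.
\bibitem{BRZ} P. J. Bickel, Y. Ritov and A. Zakai, ``Some theory for generalized boosting algorithms,'' \emph{J. Mach. Learn. Res.}, vol. 7, 2006.
\bibitem{BLV} G. Blanchard, G. Lugosi and N. Vayatis, ``On the rate of convergence of regularized boosting classifiers,'' \emph{J. Mach. Learn. Res.}, vol. 4, 2003.
\bibitem{Breiman} L. Breiman, ``Arcing classifiers,'' \emph{Ann. Statist.}, vol. 26, 1998.
\bibitem{CD} C. Cheng and J. Duchi, ``Some robustness properties of label cleaning,'' arXiv:2509.11379, 2025.
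\bibitem{DGKL} L. Devroye, L. Gy\"orfi, A. Krzy\.zak and G. Lugosi, ``On the strong universal consistency of nearest neighbor regression function estimates,'' \emph{Ann. Statist.}, vol. 22, 1994.
\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{FS96} Y. Freund and R. E. Schapire, ``Experiments with a new boosting algorithm,'' in \emph{Proc. ICML}, 1996.
\bibitem{FS97} Y. Freund and R. E. Schapire, ``A decision-theoretic generalization of on-line learning and an application to boosting,'' \emph{J. Comput. System Sci.}, vol. 55, 1997.
\bibitem{Haussler} D. Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{J. Combin. Theory Ser. A}, vol. 69, 1995.
\bibitem{Hog} M. M. H{\o}gsgaard, ``Tight generalization bound for AdaBoost,'' arXiv:2607.26838, 2026.
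\bibitem{Jiang} W. Jiang, ``On weak base hypotheses and their implications for boosting regression and classification,'' \emph{Ann. Statist.}, vol. 30, 2002.
\bibitem{KP} V. Koltchinskii and D. Panchenko, ``Empirical margin distributions and bounding the generalization error of combined classifiers,'' \emph{Ann. Statist.}, vol. 30, 2002.
\bibitem{LV} G. Lugosi and N. Vayatis, ``On the Bayes-risk consistency of regularized boosting methods,'' \emph{Ann. Statist.}, vol. 32, 2004.
\bibitem{SF} R. E. Schapire and Y. Freund, \emph{Boosting: Foundations and Algorithms}. MIT Press, 2012.
\bibitem{Stone} C. J. Stone, ``Consistent nonparametric regression,'' \emph{Ann. Statist.}, vol. 5, 1977.
\bibitem{Tel} M. Telgarsky, ``Boosting with the logistic loss is consistent,'' in \emph{Proc. COLT}, 2013.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
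\bibitem{Xiao} Z. Xiao, Z. Luo, B. Zhong and X. Dang, ``Robust and efficient boosting method using the conditional risk,'' arXiv:1806.08151, 2018.
\bibitem{ZY} T. Zhang and B. Yu, ``Boosting with early stopping: Convergence and consistency,'' \emph{Ann. Statist.}, vol. 33, 2005.
\end{thebibliography}

\end{document}
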